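# ON THE CONDITION-FREE LINEAR CONVERGENCE OF RESTARTED ADMM WITH AN ADAPTIVE PENALTY MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $\min f(x)+g(y)$ subject to $Ax+By=b$, with $p$ constraints and closed proper convex $f$ and $g$. The known linear rates of the alternating direction method of multipliers (ADMM) depend on curvature, singular values or error-bound constants. We give a restarted ADMM that updates a penalty matrix from its own displacements and whose rate depends on $p$ alone. We assume only that a KKT point exists and that the subproblems are solvable and solved exactly. The Lagrangian gap of the restart points reaches relative accuracy $\varepsilon$ within $O(p\log(2p/\varepsilon))$ penalty updates and $O(p^3\log^2(2p/\varepsilon))$ iterations. If some restarts are displaced by an explicit probing rule, the gap converges globally and R-linearly, with factor $1-\Omega(1/(p^3\log 2p))$ per iteration. On a regularized problem, either version yields KKT residuals of relative size $\delta$ for the original problem, in a number of iterations polynomial in $p$ and $\log(1/\delta)$. When $f$ is separable and $A$ is diagonal, as in the usual splittings of linear programs, quadratic programs and the Lasso, the penalty matrix is diagonal.

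**Key words.** alternating direction method of multipliers, linear convergence, adaptive penalty, metric selection, restart, condition-free complexity

## 1. Introduction.

We study

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\tag{1.1}$$

where $b\in\mathbb R^p$ and $f,g$ are closed proper convex functions on Euclidean spaces. Deng and Yin [6] proved that ADMM converges linearly in four scenarios. Each combines strong convexity with Lipschitz gradients, and three add rank conditions. They also optimized their rate over the penalty parameter. The optimized rate still deteriorates with the condition numbers of $f$ and $A$.

Their report asserts that strict convexity can replace strong convexity. For a fixed penalty $\beta$, it cannot. Take the constraint $x=y$, let $g=0$, and let $f$ be strictly convex with Lipschitz gradient and equal to $x^4/4$ on $[-1,1]$. From $x^0\in(0,1]$, ADMM gives $x^{k+1}+(x^{k+1})^3/\beta=x^k$, so $x^k\sim\sqrt{\beta/(2k)}$.

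This raises the question of whether the hypotheses and condition numbers in [6] are inherent to ADMM or come from keeping the penalty fixed. We show that, with restarts and an adaptive penalty matrix, all of them can be removed.

**1.1. Background.** Algorithm 1 is one ADMM iteration with penalty matrix $H\succ0$. Its state is $z=(u,\lambda)\in\mathbb R^p\times\mathbb R^p$, where $u$ stands for $Ax$. We write $\|a\|_H^2=a^THa$.

> **Algorithm 1: one ADMM iteration from $(u,\lambda)$**
>
> 1. $y^+\in\arg\min_y\ g(y)-\langle\lambda,By\rangle+\frac12\|u+By-b\|_H^2$.
> 2. $x^+\in\arg\min_x\ f(x)-\langle\lambda,Ax\rangle+\frac12\|Ax+By^+-b\|_H^2$.
> 3. $u^+=Ax^+$ and $\lambda^+=\lambda-H(u^++By^+-b)$.

With $\mu^+:=\lambda-H(u+By^+-b)$, the optimality conditions are

$$A^T\lambda^+\in\partial f(x^+),\qquad B^T\mu^+\in\partial g(y^+).\tag{1.2}$$

For fixed $H$ and general convex problems, the sharp rates are sublinear [5]. Linear rates hold under strong convexity and smoothness [6, 10] or under error bounds [7, 11]. Restarts improve the dependence on the error-bound constant for linear programs [2]. All these rates can be arbitrarily slow for fixed $p$.

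Variable penalty matrices are treated in [12], and the choice of a fixed metric in [10]. Recent work analyzes online metric learning with a strongly convex block [19], local superlinear convergence with per-constraint penalties [18], and convergence with bounded, slowly updated per-constraint penalties [20]. The effect of a good rescaling on a related primal–dual method is quantified in [17], where the rescaling comes from the central path. We know of no earlier penalty rule for ADMM with a bound polylogarithmic in the accuracy on all convex problems.

Such bounds are classical for other methods. Cutting-plane schemes attain them, and can even use an ADMM iteration as a fixed-point oracle [13]. Interior-point methods attain them when a barrier is available [14], as do projection-and-rescaling methods for linear feasibility [4]. The best of these have smaller exponents in $p$ than ours. Our point is that ADMM attains such a bound by adapting its penalty, without a barrier or a localization set to maintain. In the diagonal case, the adaptation stores only $O(p)$ numbers.

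**1.2. The penalty matrix $H$.** Partition the constraints into blocks $J$ so that

$$x=(x_J)_J,\qquad f(x)=\sum_Jf_J(x_J),\qquad (Ax)_J=A_Jx_J.\tag{1.3}$$

A single block is always allowed, and no structure is required of $g$ or $B$. All penalty matrices are block diagonal. We write $[X]$ for the block-diagonal part of a matrix $X$.

The method stores two block-diagonal matrices $M,N\succeq I$. The penalty is the positive definite solution of

$$HNH=M,\qquad\text{that is,}\qquad H=N^{-1/2}(N^{1/2}MN^{1/2})^{1/2}N^{-1/2}.\tag{1.4}$$

For blocks of size one, $H_{ii}=\sqrt{M_{ii}/N_{ii}}$. We use three norms on states:

$$\|z\|_G^2=\|u\|_H^2+\|\lambda\|_{H^{-1}}^2,\quad \|z\|_W^2=\|u\|_M^2+\|\lambda\|_N^2,\quad \|z\|_*^2=\|u\|_{N^{-1}}^2+\|\lambda\|_{M^{-1}}^2.$$

A *record* is a tuple $\omega=(x,y,\lambda,\mu)$ produced by Algorithm 1, or a convex combination of such tuples. Its state is $z=(Ax,\lambda)$. Fix

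$$q=512p,\qquad\tau=q^2,\qquad\theta=1-1/\tau.$$

A *run* consists of $m$ iterations with fixed $H$, with states $z^0,\dots,z^m$ and records $\omega^1,\dots,\omega^m$. Its average and its mean step are

$$\omega=\sum_{i=1}^m\kappa_i\omega^i,\qquad D=\sum_{i=1}^m\kappa_i(z^i-z^{i-1}),\qquad\kappa_i=\frac{(1-\theta)\theta^{i-1}}{1-\theta^m}.\tag{1.5}$$

Both can be updated recursively in $m$. Runs start from the state $\bar z$ of a record $\bar\omega$, called the *anchor*.

> **Algorithm 2: restarted ADMM with an adaptive penalty matrix**
>
> Set $M=N=H=I$. Take one iteration from a given $z^{\rm in}$ and let $\bar\omega$ be its record. Set $\rho=\|\bar z-z^{\rm in}\|$ and $\ell=q\rho$. Then repeat the following *round*.
>
> 1. Compute $H$ from (1.4).
> 2. Run Algorithm 1 from $z^0=\bar z$. Let $z$ be the state of the average $\omega$, and let $\Delta=(\Delta_u,\Delta_\lambda)=z-\bar z$. Stop at the first $m$ with $\tau\|D\|_*\le2\max\{\|\Delta\|_*,\ell\}$.
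> 3. If $\|\Delta\|_*\le\ell$, **accept**: set $\bar\omega\leftarrow\omega$ and $\ell\leftarrow\ell/q$.
> 4. Otherwise, **rescale**: keep the anchor and set
>
> $$M\leftarrow M+\frac{[\Delta_\lambda\Delta_\lambda^T]}{\|\Delta\|_*^2},\qquad N\leftarrow N+\frac{[\Delta_u\Delta_u^T]}{\|\Delta\|_*^2}.\tag{1.6}$$

If $\rho=0$, the first record is a KKT point, so we assume $\rho>0$.

The rule raises the penalty where the multiplier has moved and lowers it where $Ax$ has moved. It is a matrix relative of the primal-weight update in PDLP [1]. Accumulated outer products appear in space dilation [16] and AdaGrad [8], and formula (1.4) is used for mass-matrix adaptation in the Hamiltonian Monte Carlo sampler nutpie. The two outcomes of a round resemble the serious and null steps of bundle methods.

The analysis rests on one observation: a persistent displacement of the multiplier is almost orthogonal to the primal error, and vice versa. Hence (1.6) barely increases $\|\bar z-z^*\|_W$, although it at least doubles $\det M\det N$. A trace–determinant comparison, in the spirit of Powell [15], then limits the number of rescalings.

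**1.3. Summary of results.** Let $(x^*,y^*,\lambda^*)$ be a KKT point with objective value $F_{\rm opt}$. Put $z^*=(Ax^*,\lambda^*)$ and $R=\|z^{\rm in}-z^*\|$. With $f^*,g^*$ denoting conjugates, the Lagrangian gap of a record is

$$\begin{aligned}\operatorname{gap}(\omega)={}&\big[f(x)+g(y)-\langle\lambda^*,Ax+By-b\rangle-F_{\rm opt}\big]\\&+\big[f^*(A^T\lambda)+g^*(B^T\mu)-\langle b,\mu\rangle-\langle Ax^*,\lambda-\mu\rangle+F_{\rm opt}\big].\end{aligned}\tag{1.7}$$

Both brackets are nonnegative. Table 1.1 lists our bounds for $\varepsilon,\delta\in(0,1]$. All implied constants are absolute. A *probe*, defined in Section 4, is a pair of runs started on opposite sides of the anchor.

**Table 1.1.** *Number of ADMM iterations.*

| target | without probes | with probes |
|---|---|---|
| $\operatorname{gap}(\bar\omega)\le\varepsilon R^2$ | $O(p^3\log^2(2p/\varepsilon))$ | $O(p^3\log(2p)\log(2p/\varepsilon))$ |
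| KKT residuals at most $10\delta R$, using regularization and $z^{\rm in}=0$ | $O(p^3\log^2(2p/\delta))$ | $O(p^3\log(2p)\log(2p/\delta))$ |

The results have three limits.

- A linear rate per iteration is proved only with probes. Without them, the rate is linear per round.
- The gap controls $x-x^*$ when $f$ is strictly convex, but it does not control feasibility in general. This is why the second row uses regularization.
- We count exact subproblem solves. The matrix $H$ can become ill-conditioned, and dense blocks can make the subproblems more expensive.

**1.4. Assumptions.** The following hold throughout.

**Assumption 1.** *There is a KKT point: $A^T\lambda^*\in\partial f(x^*)$, $B^T\lambda^*\in\partial g(y^*)$ and $Ax^*+By^*=b$.*

**Assumption 2.** *For every block-diagonal $H\succ0$ and every $a\in\mathbb R^p$, the functions $f(x)+\frac12\|Ax-a\|_H^2$ and $g(y)+\frac12\|By-a\|_H^2$ attain their minima.*

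**1.5. Organization.** Section 2 derives estimates for a fixed penalty. Section 3 analyzes Algorithm 2. Section 4 adds probes and proves the linear rate and the residual bounds. Section 5 gives applications, and Section 6 concludes.

## 2. Estimates for a fixed penalty.

Define

$$C=H^{1/2}NH^{1/2}=H^{-1/2}MH^{-1/2},\qquad T=\operatorname{tr}C,\qquad c=\lambda_{\min}(C).$$

**Lemma 2.1.** *For all states $z,w$,*

$$|\langle z,w\rangle_G|\le\|z\|_*\|w\|_W,\qquad\|z\|_W\le\sqrt T\|z\|_G\le T\|z\|_*,\qquad\|z\|_*\le\|z\|_G/\sqrt c.\tag{2.1}$$

*Moreover, $c\ge1$ and*

$$2T=\min_{X\succ0}\operatorname{tr}(XN+X^{-1}M),\qquad\det M\det N\le(T/p)^{2p}.\tag{2.2}$$

*Proof.* In the coordinates $(H^{1/2}u,H^{-1/2}\lambda)$, the three norms have matrices $I$, $\operatorname{diag}(C,C)$ and $\operatorname{diag}(C^{-1},C^{-1})$. This gives (2.1).

With $Y=H^{-1/2}XH^{-1/2}$, the trace in (2.2) is $\operatorname{tr}((Y+Y^{-1})C)\ge2T$, with equality at $X=H$. Finally, $C^2$ is similar to $N^{1/2}MN^{1/2}\succeq I$. Thus $c\ge1$ and $\det M\det N=(\det C)^2\le(T/p)^{2p}$. ∎

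For a record $\omega$, put $u=Ax$, $v=b-By$ and $z^\circ=(v,\mu)$. Then $z-z^\circ$ collects the primal and dual residuals. For $w=(w_u,w_\lambda)$, define

$$\Gamma_\omega(w)=f(x)+g(y)+f^*(A^T\lambda)+g^*(B^T\mu)-\langle b,\mu\rangle-\langle u-v,w_\lambda\rangle-\langle\lambda-\mu,w_u\rangle.$$

This function is convex in $\omega$, and $\Gamma_\omega(z^*)=\operatorname{gap}(\omega)$. For two records, define the Fenchel–Young gaps

$$\begin{aligned}E_J(\omega,\hat\omega)&=f_J(x_J)+f_J^*(A_J^T\hat\lambda_J)-\langle u_J,\hat\lambda_J\rangle\ge0,\\E(\omega,\hat\omega)&=\sum_JE_J(\omega,\hat\omega)+g(y)+g^*(B^T\hat\mu)-\langle By,\hat\mu\rangle\ge\sum_JE_J(\omega,\hat\omega).\end{aligned}$$

Expanding the inner products shows that

$$E(\omega,\hat\omega)+E(\hat\omega,\omega)=\Gamma_\omega(\hat z)+\Gamma_{\hat\omega}(z^\circ)\ge0.\tag{2.3}$$

We also use these formulas for $\omega^*=(x^*,y^*,\lambda^*,\lambda^*)$, for which $\Gamma_{\omega^*}\equiv0$.

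The next lemma is the standard ADMM energy inequality, written in terms of $\Gamma$.

**Lemma 2.2.** *An iteration from any state $z$ satisfies, for all $w$,*

$$\Gamma_{\omega^+}(w)\le\tfrac12\|z-w\|_G^2-\tfrac12\|z^+-w\|_G^2.\tag{2.4}$$

*In particular, $\|z^+-z^*\|_G\le\|z-z^*\|_G$.*

*Proof.* Put $d=z^+-z$. Algorithm 1 gives

$$u^+-v^+=-H^{-1}d_\lambda,\qquad\lambda^+-\mu^+=-Hd_u.\tag{2.5}$$

By (1.2), the first five terms of $\Gamma_{\omega^+}$ sum to $\langle u^+,\lambda^+\rangle-\langle v^+,\mu^+\rangle$. Substituting (2.5),

$$\begin{aligned}\Gamma_{\omega^+}(w)&=-\langle d,z^+-w\rangle_G-\langle d_u,d_\lambda\rangle\\&=\tfrac12\|z-w\|_G^2-\tfrac12\|z^+-w\|_G^2-\tfrac12\|H^{1/2}d_u+H^{-1/2}d_\lambda\|^2.\end{aligned}$$

The last claim follows from $\Gamma_{\omega^+}(z^*)\ge0$. ∎

**Lemma 2.3.** *Form $\omega$ and $D$ from a run using any nonnegative weights $\kappa_i$ that sum to one. Let $d^i=z^i-\bar z$ and $\Delta=z-\bar z$. Then $\|z-z^\circ\|_*=\|D\|_*$ and*

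$$\Gamma_\omega(w)\le\|D\|_*\|w-\bar z\|_W+\tfrac12\sum_{i=1}^m\kappa_i\big(\|d^{i-1}\|_G^2-\|d^i\|_G^2\big).\tag{2.6}$$

*If $z^0=\bar z$ and the weights are those of (1.5), then*

$$\Gamma_\omega(w)\le\|D\|_*\|w-\bar z\|_W-\frac{\|\Delta\|_G^2}{2\tau},\qquad\tau D=\Delta+\frac{\theta^m}{1-\theta^m}d^m.\tag{2.7}$$

*Proof.* Averaging (2.5) gives $z-z^\circ=-(H^{-1}D_\lambda,HD_u)$. By (1.4), its $*$-norm is $\|D\|_*$.

The right side of (2.4) at step $i$ equals

$$\langle z^i-z^{i-1},w-\bar z\rangle_G+\tfrac12\big(\|d^{i-1}\|_G^2-\|d^i\|_G^2\big).$$

Averaging, convexity of $\Gamma$ in $\omega$, and (2.1) give (2.6).

For the weights (1.5) we have $\kappa_i-\kappa_{i+1}=\kappa_i/\tau$. Since $d^0=0$, the sum in (2.6) is at most $-\tau^{-1}\sum_i\kappa_i\|d^i\|_G^2\le-\|\Delta\|_G^2/\tau$. Summation by parts also gives $D=\Delta/\tau+\theta\kappa_md^m$. ∎

We now prove the near-orthogonality described in Section 1.2. It compares three records, much as the Brezis–Haraux inequality for subdifferentials compares three points [3]. It holds block by block, which is why a block-diagonal penalty suffices.

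**Lemma 2.4.** *For any records $\bar\omega,\omega$, with $\Delta=z-\bar z$,*

$$\begin{aligned}&\sum_J\Big(|\langle\Delta_{\lambda,J},\bar u_J-u_J^*\rangle|+|\langle\Delta_{u,J},\bar\lambda_J-\lambda_J^*\rangle|\Big)\\&\qquad\le\Gamma_{\bar\omega}(\bar z)+\Gamma_{\bar\omega}(\bar z^\circ)+\Gamma_{\bar\omega}(z^\circ)+\Gamma_{\bar\omega}(z^*)+\Gamma_\omega(\bar z)+\Gamma_\omega(z^*).\end{aligned}\tag{2.8}$$

*Proof.* The function values cancel in the identities

$$\begin{aligned}\langle\Delta_{\lambda,J},\bar u_J-u_J^*\rangle&=E_J(\bar\omega,\bar\omega)-E_J(\bar\omega,\omega)+E_J(\omega^*,\omega)-E_J(\omega^*,\bar\omega),\\\langle\Delta_{u,J},\bar\lambda_J-\lambda_J^*\rangle&=E_J(\bar\omega,\bar\omega)-E_J(\omega,\bar\omega)+E_J(\omega,\omega^*)-E_J(\bar\omega,\omega^*).\end{aligned}$$

Bound each absolute value by the sum of its four nonnegative terms, and sum over $J$. Then apply (2.3) to the pairs $(\bar\omega,\bar\omega)$, $(\omega,\bar\omega)$, $(\omega,\omega^*)$ and $(\bar\omega,\omega^*)$. ∎

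## 3. Global convergence.

We first establish an invariant and then count the rounds.

**3.1. An invariant.** After $s$ acceptances and $k$ rescalings, $\ell=q^{1-s}\rho$. Put

$$\sigma=\frac{2\ell}{q},\qquad\Psi=2pR\,(3\sqrt q)^s\Big(1+\frac{13}q\Big)^k.$$

We show that the following statements hold at the start of every round.

- **(I1)** $\|\bar z-z^*\|_W\le\Psi$.
- **(I2)** $T\ell\le q\Psi$.
- **(I3)** $\|\bar z-\bar z^\circ\|_*\le\sigma$, and there is $0\le\eta\le\min\{\Psi,qT\ell\}$ such that $\Gamma_{\bar\omega}(w)\le\sigma(\|w-\bar z\|_W+\eta)$ for all $w$.
- **(I4)** $\det M\det N\ge2^k$.

Increasing $M$ and $N$ increases $\|\cdot\|_W$ and decreases $\|\cdot\|_*$. By (2.2), it also increases $T$. Hence every rescaling preserves (I3).

**Lemma 3.1.** *Suppose (I3) holds. A run with the current $H$, from any $z^0$, satisfies*

$$\|z^i-\bar z\|_G\le\|z^0-\bar z\|_G+4i\ell\sqrt T.\tag{3.1}$$

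*Step 2 of Algorithm 2 ends after at most $\lceil\tau\ln(64\tau^2T/c)\rceil$ iterations.*

*Proof.* Let $\chi=\ell\sqrt T$ and $\alpha_i=\|z^i-\bar z^\circ\|_G$. By (2.1) and (I3), $\|\bar z-\bar z^\circ\|_G\le2\chi/q$. By (2.3), $\Gamma_{\bar\omega}(z^i)+\Gamma_{\omega^i}(\bar z^\circ)\ge0$. Bounding these two terms by (I3) and (2.4) gives

$$\alpha_i^2-\alpha_{i-1}^2\le\frac{4\chi}q\Big(\alpha_i+\frac{2\chi}q\Big)+4\chi^2\le\chi\alpha_i+5\chi^2.$$

If $\alpha_i>\alpha_{i-1}+3\chi$, the left side would exceed $3\chi\alpha_i>\chi\alpha_i+6\chi^2$. Therefore $\alpha_i\le\alpha_0+3i\chi$, which implies (3.1).

Now let $z^0=\bar z$. Then $\|d^m\|_*\le4m\ell\sqrt{T/c}$. For $m\ge\tau$, (2.7) gives

$$\|\tau D-\Delta\|_*\le8me^{-m/\tau}\ell\sqrt{T/c}\le8\tau e^{-m/(2\tau)}\ell\sqrt{T/c}.$$

This is at most $\ell$ once $m\ge\tau\ln(64\tau^2T/c)$, and the stopping test then holds. ∎

The next lemma is stated generally enough to cover the probes of Section 4.

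**Lemma 3.2.** *Suppose (I1)–(I4) hold. Let $\omega$ be a record with $h:=\|\Delta\|_*>\ell$ and*

$$\|z-z^\circ\|_*\le\frac hq,\qquad\|\Delta\|_G^2\le4h\Psi,\qquad\Gamma_\omega(w)\le\frac hq\big(\|w-\bar z\|_W+\Psi\big)\ \text{ for all }w.\tag{3.2}$$

*Then (I1)–(I4) hold after the update (1.6), with $k$ increased by one.*

*Proof.* We bound the right side of (2.8). By (2.1), (I2) and (I3), we have $\|\bar z^\circ-\bar z\|_W\le T\sigma\le2\Psi$. Hence

$$\Gamma_{\bar\omega}(\bar z)+\Gamma_{\bar\omega}(\bar z^\circ)+\Gamma_{\bar\omega}(z^*)\le(1+3+2)\sigma\Psi\le12h\Psi/q.$$

By (3.2) and (I1), $\Gamma_\omega(\bar z)+\Gamma_\omega(z^*)\le3h\Psi/q$. For the remaining term, (2.1), (3.2) and (I2) give

$$\|z^\circ-\bar z\|_W\le\sqrt T\|\Delta\|_G+\frac{Th}q\le(2\sqrt q+1)\frac h\ell\Psi.$$

Thus $\Gamma_{\bar\omega}(z^\circ)\le(4/\sqrt q+4/q)h\Psi$. Altogether, the right side of (2.8) is at most

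$$\Big(\frac4{\sqrt q}+\frac{19}q\Big)h\Psi\le\frac{5h\Psi}{\sqrt q}.$$

The update increases $\|\bar z-z^*\|_W^2$ by $h^{-2}$ times the sum of the squares of the inner products in (2.8). This increase is at most $25\Psi^2/q$, which proves (I1).

Taking $X$ in (2.2) to be the old $H$ shows that $T$ increases by at most $\|\Delta\|_G^2/(2h^2)\le2\Psi/\ell$. This proves (I2). We have already checked (I3).

Finally, $\det M\det N$ is multiplied by

$$\prod_J\Big(1+h^{-2}\|\Delta_{\lambda,J}\|_{M_J^{-1}}^2\Big)\Big(1+h^{-2}\|\Delta_{u,J}\|_{N_J^{-1}}^2\Big)\ge1+h^{-2}\|\Delta\|_*^2=2.$$

This proves (I4). ∎

**Lemma 3.3.** *Statements (I1)–(I4) hold initially and are preserved by every round of Algorithm 2.*

*Proof.* Initially all three norms are Euclidean, $T=p$ and $\sigma=2\rho$. Lemma 2.2 gives $\|\bar z-z^*\|\le R$, so $\rho\le2R$. Thus (I1), (I2) and (I4) hold. By (2.4) and (2.5),

$$\Gamma_{\bar\omega}(w)\le\rho(\|w-\bar z\|+\rho),\qquad\|\bar z-\bar z^\circ\|=\rho.$$

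So (I3) holds with $\eta=\rho$.

Consider a round, which is finite by Lemma 3.1, and put $h=\max\{\|\Delta\|_*,\ell\}$. The stopping test and Lemma 2.3 give

$$\|z-z^\circ\|_*\le\frac{2h}\tau,\qquad\Gamma_\omega(w)\le\frac{2h}\tau\|w-\bar z\|_W-\frac{\|\Delta\|_G^2}{2\tau}.\tag{3.3}$$

Since $\Gamma_\omega(z^*)\ge0$, it follows that $\|\Delta\|_G^2\le4h\Psi$. If the round rescales, (3.2) holds and Lemma 3.2 applies.

If the round accepts, then $h=\ell$. Put $\eta^+=\|\Delta\|_W$. By (2.1) and (I2),

$$\eta^+\le2\sqrt{T\ell\Psi}\le2\sqrt q\,\Psi,\qquad\eta^+\le T\ell.$$

The new parameters are $\Psi^+=3\sqrt q\,\Psi$, $\ell^+=\ell/q$ and $\sigma^+=2\ell/\tau$. The triangle inequality gives (I1), and together with (3.3) it gives (I3) with $\eta^+$. Statements (I2) and (I4) remain true. ∎

**3.2. Convergence rate.**

**Theorem 3.4.** *Under Assumptions 1 and 2, after $j$ rounds of Algorithm 2,*

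$$\operatorname{gap}(\bar\omega)\le16pR^2\exp\Big(-\frac j{40p}\Big).\tag{3.4}$$

*For $\varepsilon\in(0,1]$, let $L=\ln(16p/\varepsilon)$. After $O(pL)$ rounds, containing $O(p^3L^2)$ ADMM iterations in total, the current anchor and all later anchors have gap at most $\varepsilon R^2$.*

*Proof.* Let $\Lambda=(2R/\rho)(3q^{3/2})^s\ge1$. By (I4), (2.2) and (I2),

$$2^{k/(2p)}\le\frac Tp\le\frac{q\Psi}{p\ell}\le\Lambda e^{13k/q}.$$

Since $\frac12\ln2-\frac{13}{512}>0.32$, we obtain $k\le3.2\,p\ln\Lambda$. Also $s\le0.1\ln\Lambda$. Consequently,

$$j=s+k\le3.3\,p\ln\Lambda,\qquad e^{13k/q}\le\Lambda^{1/12},\qquad T\le p\Lambda^{13/12}.\tag{3.5}$$

By (I1) and (I3),

$$\operatorname{gap}(\bar\omega)\le2\sigma\Psi\le16pR^2\cdot\frac\rho{2R}\Big(\frac3{\sqrt q}\Big)^s\Lambda^{1/12}.$$

For $q\ge512$ we have $3/\sqrt q\le(3q^{3/2})^{-1/6}$. As $\rho\le2R$, the factor $\frac{\rho}{2R}(3/\sqrt q)^s$ is at most $\Lambda^{-1/6}$. Hence

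$$\operatorname{gap}(\bar\omega)\le16pR^2\Lambda^{-1/12}.\tag{3.6}$$

Together with (3.5), this proves (3.4).

The quantity $\Lambda$ never decreases. By (3.6), the gap stays below $\varepsilon R^2$ once $\ln\Lambda\ge12L$. By (3.5), at most $40pL+1$ rounds start before that time, and each has $T\le pe^{13L}$. Since $c\ge1$, Lemma 3.1 bounds the length of each by $O(p^2L)$. ∎

## 4. Global linear convergence.

The second logarithm in Theorem 3.4 comes only from the ratio $T/c$ in Lemma 3.1. This ratio is large when the runs have revealed little about some direction. We remove the logarithm by testing that direction directly.

**4.1. Probes.** In *Algorithm 2 with probes*, steps 2–4 are replaced by Algorithm 3 in every round with $c\le T/q^9$. Such a round counts as a rescaling.

> **Algorithm 3: probe**
>
> 1. Choose a unit eigenvector $\zeta$ of $C$ for the eigenvalue $c$, supported in one block. Set $a=4\tau\ell\sqrt T$, $e=(aH^{-1/2}\zeta,0)$ and $K=a/\sqrt c$.
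> 2. From each of $\bar z+e$ and $\bar z-e$, take $\tau$ iterations and average them with equal weights. Let $\bar z+\Delta^+$ and $\bar z+\Delta^-$ be the states of the two averages.
> 3. If $\|\Delta^\pm\|_*\ge3K/q$ for some sign, apply (1.6) with that displacement.
> 4. Otherwise, set $M\leftarrow M+(He_u)(He_u)^T/K^2$.

Note that $\|e\|_G=a$ and $\|e\|_*=K$.

**Lemma 4.1.** *If $c\le T/q^9$, a probe preserves (I1)–(I4).*

*Proof.* By (I2), $a\sqrt c\le4q^2\,T\ell\,q^{-9/2}\le\Psi/q$. Therefore

$$a^2\le K\Psi/q.\tag{4.1}$$

By (3.1), both runs stay within $G$-distance $2a$ of $\bar z$.

Suppose step 3 is used, with $h=\|\Delta\|_*\ge3K/q$. Then $h>\ell$, because $K\ge4\tau\ell$. With equal weights, $D=(z^\tau-z^0)/\tau$, so

$$\|D\|_*\le\frac{3a}{\tau\sqrt c}=\frac{3K}{q^2}\le\frac hq.$$

By (4.1), $a^2\le h\Psi$. Hence $\|\Delta\|_G^2\le4a^2\le4h\Psi$. The last term of (2.6) is at most $a^2/(2\tau)\le h\Psi/q$. Thus (3.2) holds, and Lemma 3.2 applies.

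Suppose step 4 is used, and let $w=\bar z-z^*$. Lemma 2.2 and convexity of the norm give $\|w+\Delta^\pm\|_G\le\|w\pm e\|_G$. Expanding both inequalities and using (2.1), (I1) and (4.1),

$$|\langle e,w\rangle_G|\le\frac{a^2}2+\max_\pm\|\Delta^\pm\|_*\,\Psi\le\frac{4K\Psi}q.$$

The update increases $\|w\|_W^2$ by $\langle e,w\rangle_G^2/K^2\le16\Psi^2/q^2$, which gives (I1). By (2.2), $T$ increases by at most $a^2/(2K^2)=c/2\le T/q$, which gives (I2). Statement (I3) is preserved as before. Finally, $\|He_u\|_{M^{-1}}=\|e\|_*=K$, so $\det M$ doubles. This gives (I4). ∎

**Theorem 4.2 (Global linear convergence).** *Under Assumptions 1 and 2, after any number $t\ge1$ of ADMM iterations, the anchor of Algorithm 2 with probes satisfies*

$$\operatorname{gap}(\bar\omega)\le17pR^2\exp\Big(-\frac t{560\,p\,q^2\ln q}\Big),\qquad q=512p.\tag{4.2}$$

*Proof.* The derivation of (3.4) used only (I1)–(I4). By Lemmas 3.3 and 4.1, it remains valid with probes.

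A probe takes $2\tau$ iterations. Every other round has $T/c<q^9$, so by Lemma 3.1 it takes at most $\lceil\tau\ln(64q^{13})\rceil\le14\tau\ln q$ iterations. Thus at least $t/(14\tau\ln q)-2$ rounds are complete after $t$ iterations. Substitute this into (3.4) and use $16e^{1/20}<17$. ∎

The next corollary says what can be recovered under strict convexity. It needs neither a Lipschitz gradient nor a rank condition.

**Corollary 4.3.** *In Theorem 4.2, the Bregman distance*

$$f(\bar x)-f(x^*)-\langle A^T\lambda^*,\bar x-x^*\rangle$$

*is bounded by the right side of (4.2). If $f$ is strictly convex, then $\bar x\to x^*$. If $f$ is $\nu$-strongly convex, then $\frac\nu2\|\bar x-x^*\|^2$ obeys the same bound, so the rate is independent of $\nu$.*

*Proof.* The Bregman distance equals $\sum_JE_J(\bar\omega,\omega^*)\le\operatorname{gap}(\bar\omega)$. Under strict convexity, it is a closed convex function of $\bar x$ with unique minimizer $x^*$, so its minimizing sequences converge to $x^*$. Under strong convexity, it is at least $\frac\nu2\|\bar x-x^*\|^2$. ∎

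**4.2. KKT residuals.** To control feasibility and stationarity in general, fix $\delta\in(0,1]$ and consider the Tikhonov regularization

$$\min_{(x,\xi),\,y}\ f(x)+\frac\delta2\|Ax\|^2+\frac1{2\delta}\|\xi\|^2+g(y)\quad\text{s.t.}\quad Ax+\xi+By=b.\tag{4.3}$$

It has the same $p$ and the same blocks as (1.1). Eliminating $\xi$ from the $(x,\xi)$-subproblem leaves an ordinary $x$-subproblem with matrix $\delta I+(H^{-1}+\delta I)^{-1}$. Thus Assumption 2 carries over, and no new kind of subproblem arises.

**Theorem 4.4.** *Let Assumptions 1 and 2 hold for (1.1), and let $R=\|(Ax^*,\lambda^*)\|$. Apply Algorithm 2 to (4.3) from $z^{\rm in}=0$. Then take one iteration of Algorithm 1 on (1.1), with $H=I$, from $(A\bar x,\bar\lambda)$. Its record satisfies*

$$A^T\lambda\in\partial f(x),\quad B^T\mu\in\partial g(y),\quad\|Ax+By-b\|\le10\delta R,\quad\|\lambda-\mu\|\le10\delta R$$

*once the first phase has run for $O(p^3\log(2p)\log(2p/\delta))$ iterations with probes, or $O(p^3\log^2(2p/\delta))$ iterations without them.*

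*Proof.* Let $\Phi$ and $\Upsilon$ be the monotone operators with graphs

$$\{(Ax,\lambda):A^T\lambda\in\partial f(x)\},\qquad\{(\mu,By-b):B^T\mu\in\partial g(y)\}.$$

By Assumption 2, $I+\Phi$ and $I+\Upsilon$ are onto. Both operators are therefore maximal monotone, by Minty's theorem (see [9]). Adding a skew linear map preserves maximality, so

$$\mathcal T(u,\lambda)=(\Phi(u)-\lambda,\ u+\Upsilon(\lambda))$$

is maximal monotone. Hence there is $z_\delta=(u_\delta,\lambda_\delta)$ with $-\delta z_\delta\in\mathcal T(z_\delta)$. Since $0\in\mathcal T(z^*)$, monotonicity gives $\|z_\delta\|\le R$. With $v_\delta=u_\delta+\delta\lambda_\delta$, we have

$$\lambda_\delta-\delta u_\delta\in\Phi(u_\delta),\qquad-v_\delta\in\Upsilon(\lambda_\delta).\tag{4.4}$$

These inclusions give a KKT point of (4.3) with $Ax=u_\delta$ and $\xi=\delta\lambda_\delta$. Its state $(v_\delta,\lambda_\delta)$ has norm at most $2R$.

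Apply Theorem 3.4 or 4.2 to (4.3) with relative accuracy $\delta^3/8$. Within the stated number of iterations, the gap is at most $\delta^3R^2/2$. The two quadratic terms in (4.3) show that the first bracket of (1.7) is at least $\frac\delta2\|A\bar x-u_\delta\|^2$ and the second is at least $\frac\delta2\|\bar\lambda-\lambda_\delta\|^2$. Therefore

$$\|(A\bar x,\bar\lambda)-z_\delta\|\le\delta R.$$

In the final iteration, $-v\in\Upsilon(\mu)$ and $\mu-v=\bar\lambda-A\bar x$. Monotonicity and (4.4) give

$$\|\mu-\lambda_\delta\|^2+\|v-v_\delta\|^2\le\|\bar\lambda-A\bar x-\lambda_\delta+v_\delta\|^2\le(3\delta R)^2.$$

In particular, $\|v-u_\delta\|\le4\delta R$. Similarly, $\lambda\in\Phi(u)$ and $u+\lambda=v+\bar\lambda$ give

$$\|u-u_\delta\|^2+\|\lambda-\lambda_\delta+\delta u_\delta\|^2\le\|v-u_\delta+\bar\lambda-\lambda_\delta+\delta u_\delta\|^2\le(6\delta R)^2.$$

The triangle inequality now bounds both $\|u-v\|$ and $\|\lambda-\mu\|$ by $10\delta R$. ∎

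## 5. Applications.

In each model below, the structure (1.3) preserves the usual form of the subproblems.

**5.1. Linear and quadratic programming.** Let $g$ be a convex quadratic with Hessian $P$, to be minimized subject to $Vy$ lying in a box in $\mathbb R^p$. Take $f$ to be the indicator of the box, with constraint $x-Vy=0$. Both assumptions hold whenever the program has a solution.

The blocks have size one, so $H$ is diagonal. An iteration solves a linear system with matrix $P+V^THV$ and clips a vector to the box. A rescaling costs $O(p)$ operations, apart from refactoring that matrix. Theorem 4.4 bounds the iteration count in terms of $p$ and $\delta$ alone. No Hoffman constant, nondegeneracy assumption or strictly feasible point is involved.

**5.2. Sparse optimization.** For the elastic net, take $f(x)=\|x\|_1+\alpha\|x\|^2$, let $g$ be the least-squares loss, and impose $x=y$. The penalty is diagonal, and the $x$-step is weighted soft-thresholding. For $\alpha>0$, Corollary 4.3 gives linear convergence of $\bar x$ with probes, at a rate independent of $\alpha$ and of the design matrix. The rate in [6], by contrast, degenerates as $\alpha\to0$ for underdetermined designs. Theorem 4.4 covers the Lasso, $\alpha=0$.

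**5.3. Consensus optimization.** For $\min\sum_if_i(x_i)+g(y)$ subject to $x_i=y$, use one block per node. Each node updates its own penalty matrix. Apart from sending these matrices to the $y$-step, the adaptation requires only a few scalar reductions per iteration. Provided a KKT point exists, the results apply even when no $f_i$ is smooth or strongly convex.

## 6. Conclusions.

With restarts and an adaptive penalty matrix, ADMM reduces the Lagrangian gap in a number of iterations polylogarithmic in the accuracy, on every convex problem with a KKT point and solvable subproblems. With probes, the rate is linear and depends only on the number of constraints. Regularization gives the same complexity for KKT residuals. A diagonal penalty suffices when $f$ is separable and $A$ is diagonal.

The constants were chosen to keep the proofs short and are far too large for practical use; we report no experiments. It remains open whether the probes or the restarts can be removed without losing the linear rate, and how far the exponent of $p$ can be lowered.
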